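# Optimal Rate of Generalized Nash Equilibrium Learning for Each Generic System of Player-Wise Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a generalized Nash equilibrium (GNE) of a strongly monotone game can be learned from payoffs when each linear coupling constraint binds only some of the players. For scalar actions, we determine the minimax rate separately for each feasible constraint system in general position. The system and the condition number $\kappa$ define an integer $\rho^*$, a max–min of counts of principal angles. For all but finitely many $\kappa$, accuracy $\varepsilon$ takes $\tilde\Theta\big(\varepsilon^{-\max\{\rho^*-1,0\}}(1+\sigma^2\varepsilon^{-4})\big)$ plays, where $\sigma\ge0$ is the noise level. The lower bound excludes only systems in which every game has an equilibrium at a vertex.

**Key words:** Multi-agent systems, Game theory, Quasi-variational inequalities, Minimax rates

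## 1 Introduction

In a generalized Nash equilibrium (GNE) problem, the actions open to a player depend on what the others do [7]. Often this dependence is one-sided. A transmitter must meet its own signal-to-interference target, which involves the powers of its neighbours but puts no obligation on them. Such constraints are called *player-wise*. We ask how many plays are needed to learn an equilibrium under these constraints when only the values of the costs are observed.

Payoff-based learning has mainly been studied for uncoupled or shared constraints. Without coupling, strongly monotone games admit the mean-square rate $O(t^{-1/2})$ [6]. For shared linear constraints, Tatarenko and Kamgarpour [18] obtained $O(t^{-1/4+\delta})$ with one-point feedback and $O(t^{-1/2+\delta})$ with two-point feedback, extending their work [17]. Their conclusion raises two questions: how to treat player-wise constraints, and what the lower bounds are.

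Even with gradients, the player-wise case is only partly understood. Jordan, Lin and Zampetakis [12] allow different constraints for different groups, but each constraint binds every player who appears in it. Without that property one faces a quasi-variational inequality. Nesterov and Scrimali [15] prove linear convergence when the feasible sets move slowly relative to the condition number. The recent method in [11] needs regularity conditions or a moving-set structure. In the other direction, suitably constructed constraints make even convex–concave games PPAD-hard [1]. These results identify some easy systems and some hard ones. They do not say what rate is attainable for a given system.

We answer that question, and with it both questions of [18] for scalar actions. The contributions are the following.

- We attach to each constraint system a nondecreasing integer function $\rho^*(\kappa)$, and give a payoff-based algorithm whose exponent is determined by it (Theorem 1).
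- We prove a matching lower bound *for the same constraint system* (Theorem 2). With noise, the optimal mean-square rate is $t^{-2/(3+\max\{\rho^*,1\})}$. With exact payoffs and $\rho^*\ge2$, it is $t^{-2/(\rho^*-1)}$. Both statements hold up to logarithms.
- We compute $\rho^*$ explicitly for a class that includes diagonally dominant systems (Theorem 3). An example shows that, in general, neither the number of player-wise constraints nor the hardest face of the feasible set determines the rate.

Several ingredients are borrowed. Bisection along separators is classical in local search and fixed-point computation [3,9], and refining only near candidate solutions is the zooming idea of [13]. The grid exponent $k-1$ for exact Brouwer queries is due to [3,4,9]. Our grid instances use coordinate-wise paths as in [4], and we adapt the random routing and path-deletion argument of Göös and Rubinstein [8] to noise. The factor $\varepsilon^{-4}$ is familiar from zeroth-order optimization [16].

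To our knowledge, the two steps that make the result specific to each system are new. The first is a bisection rule that uses an existence statement in place of a topological degree. The second is a local modification of a game that makes all of its equilibria hard to find, without changing the constraints.

**Notations.** We write $x_+=\max\{x,0\}$. Norms are Euclidean or spectral. The orthogonal projector onto a subspace $V$ is $P_V$. For a closed convex set $Q$, the projection is $\mathrm{Proj}_Q$ and the normal cone is $\mathcal N_Q$. Positive constants $c$, and those in $O(\cdot)$, may depend on the constraint system and on the parameters $\nu,L,\kappa'$ below. They never depend on the unknown game, on $\varepsilon$ or on $\sigma$. The symbol $\tilde\Theta$ hides logarithmic factors. Standard results used in the proofs are stated in Appendix C.

## 2 Game Settings

There are $N$ players. Player $i$ chooses $a^i$ in a compact interval $A^i$ of positive length and has a cost $J^i:A\to\mathbb R$, where $A=\prod_iA^i$. The constraints are
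$$g(a)=Ka-l\le0 .$$
The first $2N$ rows describe the box $A$, and the others are coupling constraints. Each row *binds* a specified set of players, who must respect it when they deviate. A bound on $a^i$ binds player $i$.

Let $B$ be obtained from $K$ by setting the entry $(j,i)$ to zero whenever row $j$ does not bind player $i$. We call $(K,B,l)$ the *constraint system* and put
$$C=\{a: g(a)\le0\},\qquad C(a)=\{b: g(a)+B(b-a)\le0\}.$$
Both sets lie in $A$. The pseudo-gradient $M$ has components $M^i=\partial J^i/\partial a^i$.

**Assumption 1.** The map $M$ belongs to the class $\mathcal M(\nu,L)$ of maps satisfying
$$\langle M(a)-M(b),a-b\rangle\ge\nu\|a-b\|^2,\qquad \|M(a)-M(b)\|\le L\|a-b\|$$
on their domain, here $A$. We assume $\nu>0$ and $\kappa=L/\nu>1$.

Every such map is a pseudo-gradient, as one sees by integrating $M^i$ in $a^i$. A Lipschitz map on a box is in $\mathcal M(\nu,L)$ exactly when its Jacobian lies almost everywhere in the compact convex set
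$$\mathcal H=\{H: H+H^\top\succeq2\nu I,\ \|H\|\le L\}.$$
Its interior $\mathcal H^\circ$ is given by the strict inequalities.

**Definition 1.** A point $a\in C$ is an *equilibrium* if $\langle M(a),b-a\rangle\ge0$ for all $b\in C(a)$.

Every equilibrium is a GNE, because $C(a)$ contains all feasible unilateral deviations and $J^i$ is convex in $a^i$. If each row binds one player, the equilibria are exactly the GNE. Players bound by the same row use the same multiplier for it. In particular, $B=K$ gives the variational GNE of [18].

**Assumption 2.** The set $C(a)$ is nonempty for every $a\in A$.

**Assumption 3.** At each point of $C$, the active rows of $K$ are linearly independent.

Assumption 2 is the usual condition for existence. Assumption 3 holds for almost every right-hand side of the coupling rows, since a dependence among active rows imposes a nontrivial affine equation on it.

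### 2.1 Formulation as an intersection problem

Call a set $S$ of rows a *pattern* if these rows are simultaneously active somewhere in $C$ and the submatrix $B_S$ has independent rows. The empty set is allowed. Define the closed *cells* and their union by
$$G_S=\{a\in C: g_S(a)=0\}\times\{-B_S^\top\lambda:\lambda\ge0\},\qquad G=\bigcup_SG_S .$$

**Lemma 1.** Under Assumptions 1 and 2 an equilibrium exists. A point $a$ is an equilibrium if and only if $(a,M(a))\in G$.

*Proof.* By Hoffman's bound, $C(a)$ depends continuously on $a$. Hence $a\mapsto\mathrm{Proj}_{C(a)}(a-M(a))$ is a continuous self-map of $A$. Its fixed points are the equilibria, and one exists by Brouwer's theorem.

By Farkas' lemma, $a\in C$ is an equilibrium exactly when $-M(a)$ is a nonnegative combination of the rows of $B$ that are active at $a$. By Carathéodory's theorem these rows can be chosen independent. ∎

Equilibria need not be unique, so we measure accuracy by the residual
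$$\mathrm{res}(a)=\mathrm{dist}\big((a,M(a)),G\big).$$

**Remark 1.** Our algorithm returns an exact equilibrium of $M+v$, for a constant vector with $\|v\|\le\varepsilon$. Such a point is feasible and has residual at most $\varepsilon$. By strong convexity, no player can gain more than $\varepsilon^2/(2\nu)$ by deviating. If $B=K$, the point is within $\varepsilon/\nu$ of the variational GNE.

Conversely, let each row bind one player, and suppose no player can gain more than $\varepsilon^2$ at $a\in C$. The best responses are then within $O(\varepsilon)$ of $a$. Their optimality conditions place $-M(a)$ within $O(\varepsilon)$ of a cone generated by rows of $B$ with $|g_j(a)|=O(\varepsilon)$. For small $\varepsilon$ these rows are simultaneously active somewhere in $C$, by compactness. Hoffman's bound gives $\mathrm{res}(a)=O(\varepsilon)$. Our lower bound therefore covers this notion of approximate GNE too.

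### 2.2 Constraint system properties

For a pattern $S$, put
$$V_S=\ker K_S,\qquad W_S=\ker B_S .$$
Both spaces have dimension $N-|S|$. Directions in $V_S$ keep the rows of $S$ active. Directions in $W_S$ appear to do so to the bound players, who take the actions of the others as given. The singular values of $P_{W_S^\perp}|_{V_S}$ are the sines of the principal angles between the two spaces.

**Definition 2.** The *index* $\rho_S(\kappa)$ is the number of these singular values that exceed $1/\kappa$. The index of the constraint system is
$$\rho^*(\kappa)=\max_{M\in\mathcal M(\nu,L)}\ \min\{\rho_S(\kappa):\ \text{the graph of }M\text{ meets }G_S\}. \tag{1}$$

Thus $\rho^*$ is the least $k$ such that every game has an equilibrium in a cell of index at most $k$. Scaling $M$ shows that it depends on $\nu$ and $L$ only through $\kappa$. It is nondecreasing in $\kappa$, since both the class and the indices grow. As $B_S=B_S-K_S$ on $V_S$, we also have
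$$\rho_S(\kappa)\le\operatorname{rank}(B_S|_{V_S})\le\min\{\operatorname{rank}(K_S-B_S),\,N/2\}. \tag{2}$$

The next two lemmas explain the index. The first says that it bounds the dimension of the set of approximate equilibria in a cell.

**Lemma 2.** Let $M\in\mathcal M(\nu,L)$, $\kappa'>\kappa$ and $\rho_S(\kappa')\le k$. Let $\Omega\subseteq A$ be a box with longest side $R$, and let $r>0$. The points $a\in\Omega$ with $\mathrm{dist}((a,M(a)),G_S)\le r$ can be covered by $O((1+R/r)^k)$ balls of radius $r$.

The second says that any nondegenerate linearization can be deformed until it is almost degenerate in that many directions. For a fixed pattern, write $X(H)=P_{W_S}H|_{V_S}$ and regard it as a square matrix in fixed bases.

**Lemma 3.** Let $1\le k\le\rho_S(\kappa)$, and let $\mathcal O$ be a connected component of $\{H\in\mathcal H^\circ:\det X(H)\ne0\}$. There is $H_0\in\mathcal H^\circ$ with $\dim\ker X(H_0)=k$ such that $\mathcal O$ contains every $H$ near $H_0$ for which $\det X(H)$ has the same sign as on $\mathcal O$.

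Both lemmas are proved in Appendix A.

## 3 Payoff-based learning algorithm

In each play a joint action $a\in A$ is chosen. Player $i$ observes $J^i(a)+\sigma\xi^i$, where all the $\xi^i$ are independent standard normal variables. The case $\sigma=0$ is exact feedback, as in [18]. The values of the coupling constraints are public and exact. The box $A$, the sets of bound players and the numbers $\nu,L,\sigma$ are known. Since $N+1$ plays reveal $K$ and $l$, we treat the constraint system as known.

An algorithm may randomize and may pool the observations of all players. Only plays are counted. Let $T(\varepsilon)$ be the least number of plays with which some algorithm, in every game satisfying Assumption 1, returns a point of residual at most $\varepsilon$ with probability at least $2/3$.

### 3.1 Algorithm iterates

Fix $\kappa'>\kappa$, and choose $0<\nu'<\nu$ and $L'>L$ with $L'/\nu'=\kappa'$. Put $k=\rho^*(\kappa')$, and let $G'$ be the union of the cells with $\rho_S(\kappa')\le k$. By (1),
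$$\text{the graph of every map on }A\text{ in }\mathcal M(\nu',L')\text{ meets }G'. \tag{3}$$

The algorithm works with an estimate $\hat M$ of $M$, defined in Section 3.2, which it determines only where needed. Its iterates are boxes obtained by repeatedly cutting $A$.

Call a box $\Omega$ *forcing* if the following holds: whenever a map on $\Omega$ belongs to $\mathcal M(\nu',L')$ and agrees with $\hat M$ on the facets of $\Omega$ created by cuts, its graph meets $G'$. This property depends only on the values of $\hat M$ on the cuts.

> **Algorithm 1** (one run, accuracy $\varepsilon$)
>
> 1. Set $\Omega=A$.
> 2. While the longest side of $\Omega$ has length $R>\varepsilon$:
>    - Choose uniformly one of $\lceil R/\varepsilon\rceil$ equally spaced points spanning the middle third of that side. Cut $\Omega$ there, perpendicularly to the side.
>    - Determine $\hat M$ on the cut.
>    - Replace $\Omega$ by a forcing part, or by either part if neither is forcing.
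> 3. Determine $\hat M$ on $\Omega$. Return $a\in\Omega$ with $(a,\hat M(a))\in G'$, or any point if there is none.

The classical rule would keep a part with nonzero fixed-point index. That rule can lead to any cell of $G$, including the expensive ones. The rule above uses only (3), so the search stays with the cells of low index.

### 3.2 Gradient estimations

Fix a small constant $\tau\in(0,1)$. Put $\bar s=\lceil\log_2(1/\varepsilon)\rceil$ and $r_s=2^{-s}$ for $s=0,\dots,\bar s$. At level $s$, divide each side of $A$ into $\lceil\operatorname{diam}A/(\tau^2r_s)\rceil$ equal parts. The resulting *tiles* have diameter at most $\tau^2r_s$.

To *sample* a tile, the players play its lower corner and the $N$ adjacent corners, $b$ times each. Player $i$ forms the difference quotient of her averaged costs along the $i$th edge and rounds it to a multiple of $\tau^2r_s$. The resulting vector is stored, so each tile is sampled at most once in a run.

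A sample is *accurate* if noise contributes at most $\tau^2r_s$ to each quotient. The edges have length at least $c\varepsilon$. By the Gaussian tail bound, a sample is accurate with probability at least $1-\delta'$ for a suitable
$$b=O\big(1+\sigma^2\varepsilon^{-4}\log(2/\delta')\big). \tag{4}$$

Let $f_s$ be the piecewise constant function given by the samples of level $s$. On an accurately sampled tile, the mean value theorem gives
$$\|f_s-M\|\le\sqrt N(L+2)\tau^2r_s. \tag{5}$$
Let $M_s(a)$ be the average of $f_s$ over the box $A_s(a)=(1-\tau r_s)a+\tau r_sA$, which lies in $A$. Define
$$d_s(a)=\mathrm{dist}\big((a,M_s(a)),G'\big),\qquad \chi_s=\mathrm{Proj}_{[0,1]}(3-2d_s/r_s),$$
$$\hat M=M_0+\sum_{s<\bar s}\chi_s\,(M_{s+1}-M_s). \tag{6}$$
A finer level is thus used only where the current level cannot rule out an equilibrium in $G'$.

To *determine $\hat M$ on a set* $D_0$, proceed through $s=0,\dots,\bar s$. Sample the level-$s$ tiles that meet $A_s(a)$ for some $a\in D_s$, and put $D_{s+1}=\{a\in D_s:\chi_s(a)>0\}$. Outside $D_{s+1}$, omit the terms of (6) with index $s$ or higher.

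**Remark 2.** Each player computes her coordinate of a sample from her own costs. If every player appears in some coupling row, she can announce that coordinate through the public constraint value, using one play and an agreed injection $\mathbb Z\to A^i$. The random cuts can be announced in the same way. No other communication is then needed.

### 3.3 Properties of the gradient estimators

Let $E(r)=\{a\in A:\mathrm{dist}((a,M(a)),G')\le r\}$.

**Lemma 4.** If $\tau$ is small enough and (5) holds on all tiles, then:

1. $\chi_s(a)>0$ implies $a\in E(2r_s)$ and $\chi_{s'}(a)=1$ for all $s'<s$;
2. $\hat M\in\mathcal M(\nu',L')$;
3. $(a,\hat M(a))\in G'$ implies $\|\hat M(a)-M(a)\|\le\varepsilon$.

*Proof.* In this proof the constants do not depend on $\tau$. By (5) and the Lipschitz property, $\|M_s-M\|=O(\tau r_s)$. Choose $\tau$ so that this is at most $r_s/8$. Then
$$|d_{s+1}-d_s|\le\|M_{s+1}-M_s\|<r_s/4 .$$
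If $\chi_s(a)>0$, then $d_s(a)<3r_s/2$, and so $a\in E(2r_s)$. For $s\ge1$ we also get $d_{s-1}(a)<r_{s-1}$, that is, $\chi_{s-1}(a)=1$. Induction gives assertion 1.

The average of $M$ over $A_s(a)$ has its Jacobian in $(1-\tau r_s)\mathcal H$. The average of $f_s-M$ is $O(\tau)$-Lipschitz in $a$, because the integrand is $O(\tau^2r_s)$ and the sides of the box are proportional to $\tau r_s$. So the Jacobian of $M_s$ is within $O(\tau)$ of $\mathcal H$. In particular, $\chi_s$ is $O(1/r_s)$-Lipschitz.

Fix $a$. If $d_s(a)<r_s$ for all $s<\bar s$, then $\hat M=M_{\bar s}$ near $a$. Otherwise let $s$ be the first index with $d_s(a)\ge r_s$. Then $d_{s+1}(a)>3r_{s+1}/2$, so near $a$ we have
$$\hat M=(1-\chi_s)M_s+\chi_sM_{s+1}.$$
The Jacobian of this map is a convex combination of those of $M_s$ and $M_{s+1}$, plus the term $(M_{s+1}-M_s)\nabla\chi_s^\top=O(\tau)$. This proves assertion 2 for small $\tau$.

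In the second case, $\|\hat M(a)-M_s(a)\|<r_s\le d_s(a)$, so $(a,\hat M(a))\notin G'$. In the first case, $\|\hat M(a)-M(a)\|\le r_{\bar s}/8\le\varepsilon$. This proves assertion 3. ∎

From now on $\tau$ is fixed. By assertion 1, the terms omitted when determining $\hat M$ are indeed zero.

## 4 Convergence rate of the algorithm

We first bound the number of plays. Section 4.1 shows that the bound is optimal, and Section 4.2 evaluates it for a class of systems.

**Theorem 1.** Let Assumptions 1–3 hold, let $\kappa'>\kappa$ and $k=\rho^*(\kappa')$, and let $\varepsilon,\delta\in(0,1/2)$. Algorithm 1, with restarts, uses at most
$$O\Big(\big(\varepsilon^{-(k-1)_+}+\log^2\tfrac1\varepsilon\big)\big(1+\sigma^2\varepsilon^{-4}\log\tfrac1{\varepsilon\delta}\big)\log\tfrac1\delta\Big)$$
plays. With probability at least $1-\delta$, it returns an equilibrium of $M+v$ for a constant vector $v$ with $\|v\|\le\varepsilon$.

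*Proof.* In Steps 1 and 2, suppose that all samples taken are accurate. For the analysis, assign values satisfying (5) to the tiles that are never sampled. Then $\hat M$ is defined on all of $A$, agrees with the computed values, and satisfies Lemma 4.

**Step 1. Every iterate is forcing.** The box $A$ is forcing by (3). Suppose that $\Omega$ is forcing but neither of its two parts is. Each part then carries a map in $\mathcal M(\nu',L')$ that agrees with $\hat M$ on the cuts and whose graph misses $G'$.

The two maps agree on the new cut, so together they define a map on $\Omega$. This map is in $\mathcal M(\nu',L')$: split any segment where it crosses the cut, and add the inequalities for the two pieces. It agrees with $\hat M$ on the earlier cuts, and its graph misses $G'$. This contradicts the forcing property of $\Omega$.

**Step 2. The output is correct.** The last box is forcing, and $\hat M\in\mathcal M(\nu',L')$. Hence the box contains a point $a$ with $(a,\hat M(a))\in G'$. By Lemma 1, $a$ is an equilibrium of $M+v$ with $v=\hat M(a)-M(a)$. By Lemma 4, $\|v\|\le\varepsilon$.

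**Step 3. The number of samples.** Let $\Omega$ have longest side $R$. For each $s$, Lemma 2 covers $E(2r_s)\cap\Omega$ by $O((1+R/r_s)^k)$ balls of radius $2r_s$. Fix these covers before the cut is drawn, and let $\Xi$ be the total number of their balls that meet the cut.

A ball of level $s$ meets the cut with probability $O(\min\{1,r_s/R\})$. Conditionally on the past, therefore,
$$\mathrm E\,\Xi=O\Big(\sum_{s\le\bar s}(1+R/r_s)^{k-1}\Big).$$
This is $O(\bar s)$ if $k\le1$, and $O(\bar s+(R/\varepsilon)^{k-1})$ if $k\ge2$.

With accurate samples, $D_{s+1}\subseteq E(2r_s)$ by Lemma 4. Each ball accounts for $O(1)$ tiles of level $s+1$, so the cut needs $O(1+\Xi)$ samples. The last box needs $O(\bar s)$ samples, again by Lemma 2.

Within every $N$ cuts, the longest side shrinks to at most $2/3$ of its length. There are thus $O(\bar s)$ cuts, and for $k\ge2$ the terms $(R/\varepsilon)^{k-1}$ sum geometrically. Consequently, as long as its samples are accurate, the sample count of a run is bounded by a random variable with mean at most
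$$n_\varepsilon=O\big(\varepsilon^{-(k-1)_+}+\log^2(1/\varepsilon)\big).$$

**Step 4. Restarts.** Abort a run if it requests more than $4n_\varepsilon$ samples, and allow $\lceil\log_4(2/\delta)\rceil$ independent runs. By Markov's inequality, the bounding variable exceeds $4n_\varepsilon$ in all runs with probability at most $\delta/2$. Choose $\delta'$ in (4) so that all samples are accurate with probability at least $1-\delta/2$. Each sample takes $(N+1)b$ plays, which gives the stated bound. ∎

### 4.1 Optimality of the convergence rate

The lower bound hides a search problem on a grid inside the game. Let $k,m,p\ge2$. Divide $Q=[0,mp]^k$ into closed *blocks* of side $p$, indexed by $\{0,\dots,m-1\}^k$.

A *flow* is an antisymmetric integer function on pairs of blocks that share a facet. The required net outflow is $1$ for block $0$ and zero for every other block. A block that violates its requirement is a *defect*.

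**Lemma 5.** There is $c_0>0$, depending only on $k$, such that each flow with $|\phi|\le p$ can be assigned a smooth map $u_\phi:\mathbb R^k\to\mathbb R^k$ with the following properties, where $y=\mathrm{Proj}_Qz$.

1. The map $u_\phi$ and its first two derivatives are bounded by $1/c_0$.
2. If $y$ lies in a block that is not a defect, then $\mathrm{dist}(-u_\phi(z),\mathcal N_Q(y))\ge c_0$.
3. The value $u_\phi(z)$ depends only on the flow through the facets of the blocks within distance $1/2$ of $y$. There are at most $2^k$ such blocks.

The proof is in Appendix B.

**Theorem 2.** Fix any constraint system satisfying Assumptions 2 and 3, let $\kappa>1$, and put $k=\rho^*(\kappa)$. If $k\ge2$, then for all small $\varepsilon$,
$$T(\varepsilon)\ge c\,\frac{\varepsilon^{-(k-1)}}{\log^k(1/\varepsilon)}\,(1+\sigma^2\varepsilon^{-4}).$$
If some game in the class has no equilibrium at a vertex of $C$, then $T(\varepsilon)\ge c(1+\sigma^2\varepsilon^{-4})$ for all small $\varepsilon$. This last condition holds whenever $k\ge1$.

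*Proof.* Steps 1–4 prove the first bound, and Step 5 proves the second.

**Step 1. A game with finitely many equilibria.** Take $M$ attaining the maximum in (1). Its graph is compact and misses every cell of index less than $k$. This remains true under small uniform perturbations.

Let $\varphi$ be a smooth probability density supported in the interior of $A$. For small $\eta>0$, replace $M$ by
$$a\mapsto\int M((1-\eta)a+\eta b)\,\varphi(b)\,db+\eta\,\tfrac{\nu+L}2\,a .$$
This map is smooth near $A$, and its Jacobians lie in a compact subset of $\mathcal H^\circ$.

For each active set $S$ and each $S'\subseteq S$, consider the map $(a,\lambda)\mapsto M(a)+B_{S'}^\top\lambda$. Here $a$ ranges over the points of $C$ with active set exactly $S$, and $\lambda\in\mathbb R^{S'}$. The domain is a manifold of dimension $N-|S|+|S'|$. By Sard's theorem, after adding a small constant vector to $M$, zero is a regular value of all these maps.

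Consider an equilibrium with active set $S$ whose multiplier has support $S'$. Regularity forces $S'=S$. It also makes $(v,\lambda)\mapsto Hv+B_S^\top\lambda$ bijective on $V_S\times\mathbb R^S$, where $H$ is the Jacobian of $M$ at the equilibrium. Thus $S$ is a pattern, the multiplier is unique and positive, and $X(H)$ is invertible. Moreover, $\rho_S(\kappa)\ge k$.

Move the origin to this equilibrium, and write $V=V_S$, $W=W_S$ and $\mu=M(0)$. The point $(0,\mu)$ lies in the relative interior of $G_S$ and in no other cell. Near it, $G$ coincides with $V\times W^\perp$. Hence, for $M$ and for each modification of it below,
$$\mathrm{res}(a)^2=\|P_{V^\perp}a\|^2+\|P_WM(a)\|^2\quad\text{when }(a,M(a))\text{ is near }(0,\mu). \tag{7}$$
Since $X(H)$ is invertible, $\mathrm{res}(a)\ge c\|a\|$ near the origin. So the equilibria are isolated, and there are finitely many. We carry out Steps 2 and 3 around each of them, in disjoint balls.

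**Step 2. Making the Jacobian almost degenerate.** Apply Lemma 3 to the component $\mathcal O$ containing $H$. Put $X_0=X(H_0)$ and $Y=\ker X_0$. Let $Z:\mathbb R^N\to\mathbb R^k$ give orthonormal coordinates of the projection onto $Y$. Let $U:\mathbb R^k\to W$ be an isometry onto the orthogonal complement of the range of $X_0$ in $W$.

For $\beta>0$, the matrix $H_1=H_0+\beta UZ$ has $X(H_1)$ invertible. Negating a column of $U$ reverses the sign of $\det X(H_1)$. We can therefore choose $U$ and a small $\beta$ such that $H_1\in\mathcal O$ and the closed $3\beta$-ball about $H_0$ lies in $\mathcal H^\circ$.

Take a smooth path $H(\theta)$, $\theta\in[0,1]$, from $H$ to $H_1$ in $\mathcal O$. For small $\eta,R_0>0$, put
$$\theta(a)=\mathrm{Proj}_{[0,1]}\big(\eta\log(R_0/\|a\|)\big),$$
$$\tilde M(a)=\mu+H(\theta(a))\,a+(1-\theta(a))\big(M(a)-\mu-Ha\big).$$
Then $\tilde M=M$ for $\|a\|\ge R_0$, and $\tilde M(a)=\mu+H_1a$ for $\|a\|\le R_1:=R_0e^{-1/\eta}$.

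Since $\|\nabla\theta\|\le\eta/\|a\|$, the Jacobian of $\tilde M$ in the ball of radius $R_0$ is $H(\theta(a))+O(\eta+R_0)$. For small $\eta$ and $R_0$, it stays in a compact subset of $\mathcal H^\circ$. Also $\tilde M(a)=\mu+H(\theta(a))a+O(\|a\|^2)$, and $X(H(\theta))$ is uniformly invertible along the path. By (7), the origin is still the only equilibrium in this ball.

**Step 3. Planting the grid.** Let $\psi$ be a smooth function with values in $[0,1]$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. Put $\chi(a)=\psi(2a/R_1)$. For a small constant $\ell>0$, define
$$\bar M(a)=\tilde M(a)-\beta\chi(a)\,U\,\mathrm{Proj}_{[0,\ell]^k}(Za).$$
For small $\ell$, its Jacobian on $\|a\|\le R_1$ is within $2\beta$ of $H_0$. Its residual is bounded away from zero outside the open balls of radius $R_1/2$. Fix costs $\bar J^i$ with pseudo-gradient $\bar M$.

No coordinate vector $e_i$ belongs to $Y$. Indeed, if $e_i\in V$, then column $i$ of $K_S$ vanishes, and so does column $i$ of $B_S$. Then $e_i\in W$, and $\langle H_0e_i,e_i\rangle>0$ gives $X_0e_i\ne0$. Consequently, the vector $\tilde a=P_{Y^\perp}a$ satisfies $q_i:=\partial\tilde a^i/\partial a^i>0$.

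Let $p=\lceil\log m\rceil$, $h=\ell/(mp)$ and $z=Za/h$. For a flow with $|\phi|\le p$ and a small constant $\alpha>0$, define
$$J^i_\phi(a)=\bar J^i(a)+\alpha h\,\chi(a)\,\psi(\tilde a/h)\,\frac{\tilde a^i}{q_i}\,\big(Uu_\phi(z)\big)^i. \tag{8}$$
We use the same $\ell$, $\alpha$ and $\phi$ around every equilibrium. In the rest of this step, constants do not depend on $\alpha$, $h$ or $\phi$.

The added term has derivatives of order $j=0,1,2$ of size $O(\alpha h^{2-j})$. For small $\alpha$, the pseudo-gradient $M_\phi$ therefore belongs to $\mathcal M(\nu,L)$, and $M_\phi-\bar M=O(\alpha h)$. Where $\|a\|<R_1/2$ and $\|\tilde a\|<h$, differentiation gives
$$M_\phi(a)-\bar M(a)=\alpha h\,Uu_\phi(z)+O(\alpha\|\tilde a\|). \tag{9}$$

Choose the largest $m$ for which $\varepsilon\le\alpha^2h$. Suppose that $a$ has residual at most $\varepsilon$ in the game (8). For small $\varepsilon$, it lies in one of the balls of radius $R_1/2$. By (7), $\|P_{V^\perp}a\|\le\varepsilon$ and
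$$X_0P_Va+\beta h\,U(z-\mathrm{Proj}_Qz)+P_W(M_\phi-\bar M)(a)=O(\alpha^2h). \tag{10}$$

Projecting (10) onto the range of $X_0$ gives $X_0P_Va=O(\alpha h)$. Hence $\|\tilde a\|=O(\alpha h)$, which is less than $h$ for small $\alpha$. Now apply $U^\top$ to (10), use (9), and divide by $\alpha h$:
$$\tfrac\beta\alpha\,(z-\mathrm{Proj}_Qz)+u_\phi(z)=O(\alpha).$$
The first term belongs to $\mathcal N_Q(\mathrm{Proj}_Qz)$. Fix $\alpha$ so small that the right-hand side has norm less than $c_0$. By Lemma 5, every block containing $\mathrm{Proj}_Qz$ is a defect.

So the output of an algorithm determines a block $\hat x$, by a rule independent of $\phi$, and $\hat x$ is a defect whenever the algorithm succeeds.

**Step 4. The defect is hard to locate.** Let $\mathcal T$ be the set of the $m^{k-1}$ blocks whose coordinates sum to zero modulo $m$. Let $\pi$ be a uniformly random permutation of $\mathcal T$. For $x\in\mathcal T$, let $\gamma_x$ be the unit flow from $\pi(x)$ to $x$ that corrects the coordinates in the order $1,\dots,k$. Its $d$th leg, which may be trivial, lies on the grid line
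$$(x_1,\dots,x_{d-1},*,\pi(x)_{d+1},\dots,\pi(x)_k).$$

A given line in direction $d$ is compatible with $m^{k-d}$ values of $x$ and $m^{d-1}$ values of $\pi(x)$. The probability that it carries at least $p$ legs is therefore at most
$$\binom{m^{k-d}}p\Big(\frac{m^{d-1}}{m^{k-1}}\Big)^p\le\frac1{p!}.$$
Call $\pi$ *good* if every line carries at most $p$ legs. There are $km^{k-1}$ lines, so for large $m$ the permutation is good with probability at least $15/16$.

Define
$$\phi_\pi=\sum_{x\ne0}\gamma_x,\qquad \phi_{\pi,x}=\phi_\pi-\gamma_x\quad(x\ne0).$$
The only defect of $\phi_\pi$ is $\pi(0)$. For good $\pi$, all these flows are bounded by $p$, and each block is visited by at most $kp$ paths. To any flow not bounded by $p$, assign the fixed game $\bar J$.

Consider an algorithm that makes $T$ plays and succeeds with probability at least $2/3$. Let $\mathbb P_\pi$ and $\mathbb P_{\pi,x}$ be the laws of its run on the games of $\phi_\pi$ and $\phi_{\pi,x}$. For good $\pi$, we have $\mathbb P_\pi\{\hat x=\pi(0)\}\ge2/3$.

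The flow $\phi_{\pi,x}$ does not change when the values $\pi(0)$ and $\pi(x)$ are exchanged. So the average of $\mathbb P_{\pi,x}\{\hat x=\pi(0)\}$ over $\pi$ and $x$ is at most $1/2$. Since $\frac23\cdot\frac{15}{16}-\frac12=\frac18$, there is a good $\pi$ for which the total variation distance $\mathrm{TV}(\mathbb P_\pi,\mathbb P_{\pi,x})$, averaged over $x$, is at least $1/8$.

Fix this $\pi$. Let $n_x$ be the expected number of plays, under $\mathbb P_\pi$, at which the costs of the two games differ. By Lemma 5, each play counts for at most $2^kkp$ values of $x$. The average $\bar n$ of the $n_x$ is thus $O(pT/m^{k-1})$.

By (8), the costs differ by $O(h^2)$. The testing bounds in Appendix C give
$$\mathrm{TV}(\mathbb P_\pi,\mathbb P_{\pi,x})\le n_x,\qquad \mathrm{TV}(\mathbb P_\pi,\mathbb P_{\pi,x})=O\big(h^2\sqrt{n_x}/\sigma\big)\quad\text{if }\sigma>0.$$
Averaging and using Jensen's inequality yields $\bar n\ge c(1+\sigma^2h^{-4})$. Finally, $h$ has order $\varepsilon$, $p$ has order $\log(1/\varepsilon)$, and $m$ has order $1/(\varepsilon p)$. This proves the first bound.

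**Step 5. The second bound.** Vertex patterns have index zero. So if $k\ge1$, the game of Step 1 has no equilibrium at a vertex.

Now start from any game with no vertex equilibrium and perturb it as in Step 1. At each equilibrium, $\dim W=\dim V\ge1$. Take the equilibrium as the origin, choose a unit vector $w\in W$, and add $\pm\alpha h\,w^ia^i\psi(a/h)$ to $J^i$. Using one sign at all equilibria gives two games, which are admissible for small $\alpha$. Their costs differ by $O(h^2)$.

Choose $h$ with $\varepsilon=\alpha h/2$. The unperturbed residual is at least $c$ times the distance to the nearest equilibrium. A point of residual at most $\varepsilon$ in either game is therefore within $O(\alpha h)<h$ of one of them. By (7), it satisfies $\|P_WM(a)\pm\alpha hw\|\le\varepsilon$.

No point satisfies this for both signs. The laws of the two runs thus have total variation distance at least $1/3$. The testing bounds give $T\ge1$ and $T\ge c\sigma^2\varepsilon^{-4}$. ∎

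By (2), the nondecreasing function $\rho^*$ has at most $N/2$ jumps. Away from them, the two theorems match.

**Corollary 1.** Let Assumptions 1–3 hold, let $\kappa$ not be a jump of $\rho^*$, and write $\rho^*=\rho^*(\kappa)$. Suppose that some game in the class has no equilibrium at a vertex. Then
$$T(\varepsilon)=\tilde\Theta\big(\varepsilon^{-(\rho^*-1)_+}(1+\sigma^2\varepsilon^{-4})\big).$$
For fixed $\sigma$, the minimax value of $\mathrm E\min\{1,\mathrm{res}(a_t)^2\}$, where $a_t$ is the point returned after $t$ plays, is as follows.

| | $\rho^*\le1$ | $\rho^*\ge2$ |
|---|---|---|
| $\sigma>0$ | $\tilde\Theta(t^{-1/2})$ | $\tilde\Theta(t^{-2/(\rho^*+3)})$ |
| $\sigma=0$ | $O(\exp(-ct^{1/3}))$ | $\tilde\Theta(t^{-2/(\rho^*-1)})$ |

*Proof.* Apply Theorem 1 with $\kappa'$ so close to $\kappa$ that $\rho^*(\kappa')=\rho^*$. Take $\delta=1/3$ for $T(\varepsilon)$ and $\delta=\varepsilon^2$ for the table. Conversely, by Markov's inequality, an expected error of at most $\varepsilon^2/3$ gives success probability at least $2/3$. Theorem 2 then applies. ∎

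**Remark 3.** For $\sigma=0$, access to derivatives does not improve the exponent. Outside the closed neighbourhoods counted in Step 4, the costs of the two games agree locally, and so do their derivatives.

### 4.2 The case of stable constraint systems

Formula (1) ranges over all games. For many systems it reduces to a finite computation. Call a system *stable* if, for every $b\in\mathbb R^N$, the game with separable costs $\frac12(a^i-b^i)^2$ has exactly one equilibrium.

Shared constraints are stable. So are systems in which each coupling row $j$ binds a single player $i$ and
$$|K_{ji}|\,w_i>\sum_{i'\ne i}|K_{ji'}|\,w_{i'}$$
for some fixed positive weights $w$. Indeed, the best response projects $b^i$ onto an interval whose endpoints are maxima or minima of affine functions of the other actions. The displayed inequality makes this map a contraction in the norm $\max_i|a^i|/w_i$.

**Theorem 3.** For a stable system satisfying Assumptions 2 and 3,
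$$\rho^*(\kappa)=\max_S\rho_S(\kappa),$$
where $S$ ranges over the patterns. The vertex condition of Corollary 1 also holds.

*Proof.* Let $S$ be a pattern. By Assumption 3, there is $a_0\in C$ with active set exactly $S$. The map $M(a)=\nu(a-a_0-B_S^\top\mathbf 1)$ has $a_0$ as an equilibrium, and by stability it has no other. The point $(a_0,M(a_0))$ lies only in the cell $G_S$. Hence $\rho^*\ge\rho_S$. The reverse inequality is immediate from (1). The choice $S=\emptyset$ gives a game whose only equilibrium is interior. ∎

## 5 Examples

**Coverage requirements.** Let $y\in[-1,1]^q$ and $x\in[-R,R]^q$ be controlled by $2q$ players. Given a matrix $\Phi$, the row $x_j\ge(\Phi y)_j$ binds only the player who chooses $x_j$. For large $R$, Assumptions 2 and 3 hold. The system is stable, since separable costs determine first $y$ and then $x$.

For any pattern, the tangents of the nonzero principal angles are the nonzero singular values of a submatrix of $\Phi$. Its rows are the active coupling rows, and its columns are the free coordinates of $y$. Passing to a submatrix does not increase singular values, and $\Phi$ itself occurs. By Theorem 3,
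$$\rho^*(\kappa)=\#\big\{\text{singular values of }\Phi\text{ greater than }(\kappa^2-1)^{-1/2}\big\}.$$
With noise and distinct singular values, the optimal rate for this one system passes through $t^{-1/2},t^{-2/5},t^{-1/3},\dots$ as $\kappa$ grows.

**Hard cells that can be avoided.** Let $x\in[-R,1]^q$ and $y\in[-1,1]^q$, with $R$ large. For generic $l\in(-1,1)^q$, consider the rows
$$g_j=\sum_{i=1}^q\big(1+(i-j)^2\big)x_i+y_j-l_j\le0,$$
where row $j$ binds only the player who chooses $x_j$. Assumptions 2 and 3 hold. The coefficient matrix of $x$ has rank at most $3$. For the pattern of all coupling rows, its kernel gives at least $q-3$ directions in $V_S$ orthogonal to $W_S$. Hence $\rho_S(\kappa)\ge q-3$ for every $\kappa>1$.

Nevertheless, $\rho^*(\kappa)\le1$ for $\kappa$ near $1$. To see this, start from the Nash equilibrium on $A$ with the coupling rows removed. If it is feasible, it lies in a cell of index zero.

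Otherwise, let $j$ be the most violated row. Add $\lambda x_j$ to the cost of the player choosing $x_j$, and increase $\lambda$ from zero. The Nash equilibrium on $A$ moves continuously, and $x_j$ decreases until it reaches $-R$. At some point $g_j=0$. Let $\Delta$ be the decrease of $x_j$ up to that point.

Changing $x_j$ alone by $\Delta$ changes the other components of $M$ by at most $\sqrt{L^2-\nu^2}\,\Delta$. By strong monotonicity, the other actions have moved by at most $\sqrt{\kappa^2-1}\,\Delta$. For $i\ne j$, the difference $g_i-g_j$ has thus changed by
$$-(i-j)^2\Delta+O\big(\sqrt{\kappa^2-1}\,\Delta\big),$$
with a constant depending only on $q$. This is negative for $\kappa$ near $1$, so all rows are satisfied.

We have found an equilibrium whose multiplier uses a single coupling row. By (2), it lies in a cell of index at most $1$. With exact payoffs, polylogarithmically many plays therefore suffice, although $K-B$ has rank $q$ and one cell has index at least $q-3$. The minimum in (1) cannot be dropped.

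## 6 Conclusion

For strongly monotone games with scalar actions, we determined the optimal rate of payoff-based learning for each generic system of player-wise linear constraints, up to logarithms. The exponent is governed by one integer: the least $k$ such that every game has an equilibrium in a cell with at most $k$ principal angles above $\arcsin(1/\kappa)$.

The result concerns the number of plays and the returned point. Exploratory plays may violate the coupling rows, the constants can be exponential in $N$, and we give no efficient implementation of the forcing test. Theorem 1 also covers players with vector actions in boxes, by treating each coordinate as a player with the same cost. The games in Theorem 2 need not have that form, so the exact exponent for vector actions remains open. So do the rate at the jumps of $\rho^*$ and the case of curved local sets.

## A Proof of Lemmas 2 and 3

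Write $V=V_S$ and $W=W_S$.

*Proof of Lemma 2.* Let $\Pi$ project onto the span of the right singular vectors of $P_{W^\perp}|_V$ whose singular values exceed $1/\kappa'$. It has rank at most $k$, and
$$\|P_{W^\perp}v\|\le\|\Pi v\|+\|v\|/\kappa'\qquad(v\in V).$$
Take two points $a,b$ of the set in question, and put $\Delta=a-b$. Then $\|P_{V^\perp}\Delta\|\le2r$ and $\|P_W(M(a)-M(b))\|\le2r$. Assumption 1 gives
$$\nu\|\Delta\|^2\le L\|\Delta\|\,\|P_{W^\perp}\Delta\|+2r\|\Delta\|.$$
Combining these inequalities, we obtain
$$\Big(\frac1\kappa-\frac1{\kappa'}\Big)\|\Delta\|\le\|\Pi\Delta\|+2r+\frac{2r}L .$$
Cover $\Pi\Omega$ by $O((1+R/r)^k)$ sets of diameter $r$. The points of our set lying above any one of them form a set of diameter $O(r)$, which is covered by $O(1)$ balls of radius $r$. ∎

*Proof of Lemma 3.* The quadratic form $\omega(v)=\|P_{W^\perp}v\|^2-\|v\|^2/\kappa^2$ on $V$ has exactly $\rho_S(\kappa)$ positive eigenvalues. We first show that a subspace $Y\subseteq V$ lies in $\ker X(H)$ for some $H\in\mathcal H^\circ$ if and only if $\omega$ is positive definite on $Y$.

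If $v\ne0$ and $P_WHv=0$, then
$$\nu\|v\|^2<\langle Hv,P_{W^\perp}v\rangle\le L\|v\|\,\|P_{W^\perp}v\|,$$
so $\omega(v)>0$.

Conversely, let $\omega$ be positive definite on $Y\ne\{0\}$. The singular value decomposition gives an orthonormal basis $y_j$ of $Y$ and orthonormal vectors $y'_j\in W^\perp$ with $P_{W^\perp}y_j=s_jy_j'$ and $s_j>1/\kappa$. The spaces $\mathrm{span}\{y_j,y'_j\}$ are mutually orthogonal. Let $\mathcal R$ rotate $y_j$ to $y'_j$ in each of them and fix their common orthogonal complement. This is the direct rotation of [5]. It satisfies $\mathcal R+\mathcal R^\top\succeq2(\min_js_j)I$. For $L_0$ slightly below $L$, the matrix $L_0\mathcal R$ belongs to $\mathcal H^\circ$ and maps $Y$ into $W^\perp$. This proves the claim.

Choose the bases so that $\det X>0$ on $\mathcal O$, and put $\mathcal D=\{H\in\mathcal H^\circ:\det X(H)\ge0\}$. The linear map $X$ is onto, so the matrices with $\det X>0$ are dense in $\mathcal D$.

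Each point of $\mathcal D$ has an open neighbourhood in $\mathcal H^\circ$ within which the set $\{\det X>0\}$ is connected. This is clear at a nonsingular point. At a singular point, use the Schur complement of a maximal invertible submatrix of $X$ as part of a local coordinate system. The assertion then follows because small square matrices whose determinant has a given sign form a connected set.

If the point lies in the closure $\mathcal O^*$ of $\mathcal O$ in $\mathcal D$, that connected set is contained in $\mathcal O$. By density, $\mathcal O^*$ is both open and closed in $\mathcal D$.

Since $\rho_S(\kappa)\ge1$, some matrix in $\mathcal H^\circ$ has singular $X$. On a segment from $\mathcal O$ to that matrix, the first singular point $H'$ belongs to $\mathcal O^*$. Take a nonzero $v\in\ker X(H')$. Then $\omega(v)>0$. By Sylvester's law of inertia, $v$ lies in a subspace of dimension $\rho_S(\kappa)$ on which $\omega$ is positive definite. By the claim, this subspace lies in $\ker X(H'')$ for some $H''\in\mathcal H^\circ$.

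Along the whole segment from $H'$ to $H''$, the vector $v$ is in the kernel of $X$. The segment therefore lies in $\mathcal D$, and so $H''\in\mathcal O^*$. Arbitrarily near $H''$ there is $H_0$ with $\dim\ker X(H_0)=k$. It also lies in $\mathcal O^*$, and the neighbourhood described above has the required property. ∎

## B Proof of Lemma 5

**Step 1. Spreading the flow.** Divide each block into $p^k$ unit cubes, with local coordinates in $\{0,\dots,p-1\}^k$. Require net outflow $1$ from the cube at the origin of $Q$, and zero from all other cubes.

Replace a flow of size $f\le p$ between adjacent blocks by $f$ straight unit flows. They join the diagonal cubes $(s,\dots,s)$ of the two blocks, for $s=0,\dots,f-1$. Since $k\ge2$, no edge between cubes is used twice. Only diagonal cubes can now violate their requirement, each by at most $2k+1$ units.

In a block that is not a defect, these imbalances sum to zero. Pair opposite units, and cancel each pair by a path that corrects the coordinates in order. On a path between diagonal cubes $s$ and $s'$, every coordinate that is constant along an edge equals $s$ or $s'$. So all paths using a given edge have an endpoint at one particular diagonal cube, and there are at most $2k+1$ of them.

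We obtain a flow on the cubes bounded by $2k+2$. It violates the requirements only inside defect blocks. Its values in a block depend only on $\phi$ at the facets of that block.

**Step 2. A continuous field.** Let $\Gamma=\{y\in[0,1]^k:\min_dy_d=0\}$, which is a topological $(k-1)$-disc. On $\Gamma$, define
$$u_d(y)=\min\{1,\ y_d+2\|y\|_\infty-1\}.$$
This equals $\mathbf 1=(1,\dots,1)$ on the relative boundary of $\Gamma$. Off $\Gamma$, put $u=\mathbf 1$ on $\partial Q$ and on all faces of cubes of dimension at most $k-2$.

We check that $-u(y)\notin\mathcal N_Q(y)$ on $\partial Q$. Off $\Gamma$, this holds because $-\mathbf 1$ is normal to $Q$ only at the origin. On $\Gamma$, if $\|y\|_\infty<1/2$, a coordinate with $y_d=0$ has $u_d<0$. Otherwise, a largest coordinate has $0<y_d<mp$ and $u_d>0$. Either property excludes $-u(y)\in\mathcal N_Q(y)$.

A map from an oriented $(k-1)$-disc to $\mathbb R^k\setminus\{0\}$ that equals $\mathbf 1$ on the boundary has an integer degree, and every integer occurs. Let $d_0$ be the degree of $u$ on $\Gamma$, oriented as part of the boundary of $[0,1]^k$. On an interior facet through which a cube has outflow $f$, choose such a map of degree $-d_0f$, using the boundary orientation of that cube. This is consistent for the two adjacent cubes.

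Degrees add over the boundary of a cube. The total is zero for every cube that meets its requirement. By Hopf's theorem, $u$ extends to each such cube without zeros. On the other cubes, take any continuous extension. Make the same choices, up to translation, whenever the local data are the same.

**Step 3. Uniform bounds.** The flow is bounded by $2k+2$, so only finitely many local fields occur, and they are independent of $m$ and $p$. Hence $u$ is bounded and uniformly continuous, with bounds depending only on $k$.

On a cube that meets its requirement, $y\mapsto\mathrm{dist}(-u(y),\mathcal N_Q(y))$ is positive and lower semicontinuous. It is therefore at least some $2c_0>0$ that depends only on $k$.

Let $u_\phi$ be the convolution of $u\circ\mathrm{Proj}_Q$ with a fixed smooth mollifier. Take its radius less than $1/2$ and small enough that the values change by at most $c_0$. Properties 2 and 3 follow, and property 1 holds after decreasing $c_0$. ∎

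## C Standard results

**Hoffman's bound** [10]. For each matrix $P$ there is $c_P$ such that
$$\mathrm{dist}(x,\{y:Py\le b\})\le c_P\|(Px-b)_+\|$$
for all $x$ and all $b$ for which the set is nonempty.

**Sard's theorem** [2]. Almost every point of $\mathbb R^N$ is a regular value of a given smooth map from a manifold to $\mathbb R^N$.

**Hopf's theorem** [2]. For $k\ge2$, a continuous map from the boundary of a $k$-ball to $\mathbb R^k\setminus\{0\}$ extends continuously to the ball without zeros if and only if its degree is zero.

**Testing bounds.** Let $\mathbb P$ and $\mathbb P'$ be the laws of a run on two games with the same constraints, whose cost vectors differ by at most $\Delta$ in norm. Let $n$ be the expected number of plays, under $\mathbb P$, at which the cost vectors differ.

Running both games with the same randomness gives $\mathrm{TV}(\mathbb P,\mathbb P')\le n$. If $\sigma>0$, the chain rule for relative entropy and Pinsker's inequality [14] give
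$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\frac{n\Delta^2}{2\sigma^2},\qquad \mathrm{TV}(\mathbb P,\mathbb P')\le\frac{\Delta\sqrt n}{2\sigma}.$$
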